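\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{MyThm}{Theorem}[section]
\newtheorem{MyLem}[MyThm]{Lemma}
\theoremstyle{definition}
\newtheorem{MyDef}[MyThm]{Definition}

\begin{document}

\title{On Convergence Cycles of Symmetric Threshold Models:\\ A Proof by Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary threshold dynamics over a finite network in which all players update simultaneously and the weights are real and symmetric. Every limit cycle of such dynamics is known to contain at most two action profiles. We give a short proof of this theorem that uses no energy function, no perturbation of the thresholds and no transformation of the network. On a cycle, each player's rule selects the profiles at which her input is largest. Running the cycle backwards selects equally many profiles and, by symmetry, the same input in total. The two selections must therefore agree.

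We then turn to convergence time over unweighted graphs with $n$ players. The same count gives the bound $2n^2$. A separate short argument gives the bound $n$ over trees and over cycle graphs of either parity.
\end{abstract}

\section{Introduction}

In a linear threshold model \cite{Gran}, a player adopts an action when enough of her neighbors have adopted it. If she may also abandon the action, the network need not come to rest: two neighbors who copy each other can trade actions forever. The period-two theorem of Goles and Olivos \cite{GO80,GO81} says that nothing more complicated can persist in a finite network with symmetric influence and simultaneous updates. This is the main theorem of Adam, Dahleh and Ozdaglar \cite{ADO}. They prove it by simulating the dynamics with a majority rule on a larger bipartite graph, and they use further simulations to handle negative weights, unequal weights and self-loops.

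In this paper, we prove the theorem for arbitrary symmetric real weights, self-loops included, with a single exchange argument. For an unweighted graph, it can be told without formulas. Call the actions black and white, and watch one full period of a cycle. Whenever a player is black, let her pay one coin to each neighbor who was black on the previous day. She then pays for her black neighbors on the days \emph{before} her black days, and is paid for her black neighbors on the days \emph{after} them. These two sets of days have the same size. By her decision rule, she has more black neighbors on any day of the first set than on any day outside it. So she loses money unless the two sets coincide. Since coins are conserved and nobody gains, nobody loses. Hence each player is black tomorrow exactly when she was black yesterday.

We also recover the convergence time theorems of \cite{ADO}, which concern unweighted graphs. Applying the count to a whole trajectory gives a quadratic bound. Tracing changes of action backwards gives the bound $n$ over trees and cycle graphs, where \cite{ADO} treats trees and even cycles. We do not address the complexity and resilience results of that paper.

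The period-two theorem has a long history. Poljak and S\r{u}ra \cite{PS} obtained it independently. The shortest proof we know of in the literature uses the energy function of Goles, Fogelman-Souli\'e and Pellegrin \cite{GFP}; see \cite{HC,TT} for recent uses of this method, and \cite{KMN} for Winkler's combinatorial version for majority rules. Our argument is closest to the earlier proofs that sum over a period. The cancellation we use is that of Goles and Olivos. Our inequality is the two-valued case of the rearrangement inequality \cite{HLP}, and an instance of the cyclic monotonicity that Poljak and Turz\'ik \cite{PT84,PT86a} brought to this subject. We claim neither ingredient as new. Our contribution is to combine them as a comparison of two sets of equal size, which leaves nothing to construct and no cases to distinguish. The backward tracing is borrowed from Benjamini, Zakharov and Zhukovskii \cite{BZZ}, who use it for majority dynamics on trees.

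Section 2 sets up the model and Section 3 states the results. Section 4 proves the main theorem and compares the proof with earlier ones. Section 5 treats convergence time, and Section 6 concludes. A reader interested only in the main theorem needs the model, Definition \ref{def:cycle} and Section \ref{sec:proof}.

\section{Model}

The set of players is $\I_n=\{1,\dots,n\}$. We write $1$ for black and $0$ for white, so that the set of action profiles is $\A_n=\{0,1\}^n$. In both models below, the dynamics iterate a map $F:\A_n\to\A_n$.

\subsection{The Primary Model}

We are given a simple undirected graph $G(\I_n,E)$ and a non-negative integer threshold $k_i$ for each player $i$. We set $(Fa)_i=1$ if and only if at least $k_i$ neighbors of $i$ play $1$ in $a$. This includes the best-response rule of \cite{ADO}, in which a player of degree $d_i$ and type $q_i$ needs more than $q_id_i$ such neighbors: take $k_i=\lfloor q_id_i\rfloor+1$.

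\subsection{The Extension Model}

We are given real weights $w_{ij}=w_{ji}$, for $i$ and $j$ in $\I_n$, and real thresholds $\theta_i$. The weights may have either sign, and $w_{ii}$ may be non-zero. The \emph{input} of player $i$ at the profile $a$ is
\[
 h_i(a)=\sum_{j\in\I_n}w_{ij}a_j .
\]
Each player $i$ uses one of two fixed rules: either $(Fa)_i=1$ if and only if $h_i(a)\ge\theta_i$, or $(Fa)_i=1$ if and only if $h_i(a)>\theta_i$. Under both rules, for all profiles $a$ and $b$,
\begin{equation}\label{mono}
 (Fa)_i=1 \ \text{ and } \ (Fb)_i=0 \quad\Longrightarrow\quad h_i(a)>h_i(b).
\end{equation}
This is the only property of the rules that we use.

The primary model is the case where $(w_{ij})$ is the adjacency matrix of $G$. The inverted rules of \cite{ADO} are the case where it is the negative of that matrix.

\section{Description of the Dynamics}

\subsection{The Limiting Behavior}

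Given an initial profile $a^0$, we write $a^t=F^ta^0$ for the profile at time $t$. As $\A_n$ is finite, this sequence is eventually periodic.

\begin{MyDef}\label{def:cycle}
A \emph{convergence cycle} is a set $\{a,Fa,\dots,F^{p-1}a\}$, where $p\ge1$ and $F^pa=a$. The \emph{convergence time} $\delta$ from $a^0$ is the least $t\geq 0$ for which $a^t$ lies in a convergence cycle.
\end{MyDef}

\subsection{An Overview of Convergence Results}

The main theorem covers Theorem 3.5 of \cite{ADO} and all of its extensions in Sections 4.4 and 4.5 of that paper.

\begin{MyThm}\label{thm:main}
In the extension model, and hence in the primary model, every convergence cycle contains at most two profiles.
\end{MyThm}

The next two theorems cover Theorems 3.7 and 3.8 of \cite{ADO}.

\begin{MyThm}\label{thm:quad}
In the extension model with integer weights, $\delta<2n+2\sum_{i,j}|w_{ij}|$ from every initial profile. In particular, in the primary model, $\delta<2n+4|E|\le 2n^2$.
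\end{MyThm}

\begin{MyThm}\label{thm:lin}
In the primary model, if $G$ is a cycle graph or a tree, then $\delta\le n$ from every initial profile.
\end{MyThm}

\section{On Convergence Cycles}

\subsection{General Graphs and Weights}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The map $F$ permutes any convergence cycle $C$. Let $F^{-1}$ be its inverse on $C$. For each player $i$, the sets
\[
 P_i=\{a\in C:(Fa)_i=1\},\qquad Q_i=\{a\in C:(F^{-1}a)_i=1\}
\]
have the same size, namely that of $\{a\in C:a_i=1\}$. By \eqref{mono}, exchanging an element of $P_i$ for an element of $C\setminus P_i$ strictly lowers the input $h_i$. Therefore
\begin{equation}\label{exchange}
 \sum_{a\in Q_i}h_i(a)\le\sum_{a\in P_i}h_i(a),\qquad\text{with equality only if } Q_i=P_i .
\end{equation}
Substituting $a=Fb$ and using $w_{ij}=w_{ji}$, we see that the two sides have the same total over all players:
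\begin{equation}\label{reverse}
 \sum_i\sum_{a\in Q_i}h_i(a)
 =\sum_{a\in C}\sum_{i,j}w_{ij}(F^{-1}a)_i\,a_j
 =\sum_{b\in C}\sum_{i,j}w_{ij}\,b_i\,(Fb)_j
 =\sum_j\sum_{b\in P_j}h_j(b).
\end{equation}
So $Q_i=P_i$ for every $i$. That is, $F^{-1}=F$ on $C$, and $|C|\le2$.
\end{proof}

The argument also shows where the number two comes from. Give each permutation $\pi$ of $C$ the score $\sum_{a\in C}\sum_{i}(\pi a)_i\,h_i(a)$. The exchange argument makes $F$ the unique permutation of highest score, and symmetry gives $\pi$ and $\pi^{-1}$ the same score. Thus $F$ is its own inverse.

\subsection{Comparison with Earlier Proofs}

The energy proof \cite{GFP} goes as follows. One first replaces each threshold by an equivalent threshold $\theta_i'$ that no input attains. One then introduces the function
\[
 \Phi(a,b)=\sum_{i,j}w_{ij}a_ib_j-\sum_i\theta'_i(a_i+b_i),
\]
whose linear terms are designed so that
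\[
 \Phi(a^{t+1},a^t)-\Phi(a^t,a^{t-1})=\sum_i\bigl(a_i^{t+1}-a_i^{t-1}\bigr)\bigl(h_i(a^t)-\theta'_i\bigr).
\]
Finally, one checks that each summand is positive unless $a_i^{t+1}=a_i^{t-1}$, and concludes by finiteness. Alternatively, one can maximize $\Phi$ over $C\times C$, which again requires $\theta'$ and $\Phi$.

That proof is already short, and it uses symmetry for the same purpose as ours. What we save is the removal of ties, the function $\Phi$ and its increment formula. All three serve to compare an input with a threshold. We compare inputs only with one another, which is possible because $|P_i|=|Q_i|$. The thresholds never enter the computation, and strictness comes directly from \eqref{mono}.

The original method of Goles and Olivos also works over a period. It obtains the sign of each player's contribution by splitting her black times into maximal progressions of step two, and \eqref{exchange} replaces that analysis. Poljak and Turz\'ik treat a wider class of maps through cyclic monotonicity and convexity, and our proof can be read as an elementary special case of their viewpoint.\footnote{The methods of \cite{GO80,GO81,PT84,PT86a} are described here from recollection of those papers and of later accounts.}

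\section{On Convergence Time}

\subsection{Quadratic Time over General Graphs}

Bounds of this order are classical \cite{GFP,PT86b}. We obtain one by closing the trajectory into a loop, which violates the decision rule at no more than one profile.

\begin{proof}[Proof of Theorem \ref{thm:quad}]
Let $C=\{a^0,\dots,a^{m-1}\}$ be the set of the $m$ distinct profiles on the trajectory. The last one, $z=a^{m-1}$, lies in a convergence cycle, so $\delta<m$. Put $D_i=\sum_j|w_{ij}|$. It suffices to show that $m\le 2n+2\sum_iD_i$, and we may assume that $m\ge3$.

Let $\pi$ be the cyclic permutation of $C$ that sends $z$ to $a^0$ and agrees with $F$ elsewhere. Define $P_i$ and $Q_i$ as in Section \ref{sec:proof}, with $\pi$ in place of $F$. Both $|P_i|=|Q_i|$ and \eqref{reverse} remain true, since they hold for any permutation of any set of profiles.

Let $r_i=|P_i\setminus Q_i|=|Q_i\setminus P_i|$, and match these two sets into $r_i$ pairs $(a,b)$ with $a\in P_i\setminus Q_i$ and $b\in Q_i\setminus P_i$. A pair that avoids $z$ has $h_i(a)-h_i(b)\ge1$, by \eqref{mono} and integrality. At most one pair contains $z$, and it has $h_i(a)-h_i(b)\ge-D_i$. By \eqref{reverse},
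\[
 0=\sum_i\Bigl(\sum_{a\in P_i}h_i(a)-\sum_{b\in Q_i}h_i(b)\Bigr)\ge\sum_i(r_i-1-D_i).
\]
Since $m\ge3$, every $a\in C$ has $\pi a\ne\pi^{-1}a$, and so belongs to exactly one of $P_i$ and $Q_i$ for some $i$. Hence $m\le\sum_i2r_i\le2n+2\sum_iD_i$. In the primary model, $\sum_iD_i=2|E|\le n(n-1)$.
\end{proof}

\subsection{Linear Time over Cycle Graphs}

From now on we work in the primary model. There, \eqref{mono} reads as follows for either action $c$.
\begin{itemize}
\item[$(*)$] If a player plays $c$ in $Fa$ but not in $Fb$, then more of her neighbors play $c$ in $a$ than in $b$.
\end{itemize}
The next lemma adapts the proof of Claim 3.2 in \cite{BZZ} to arbitrary thresholds.

\begin{MyLem}\label{lem:walk}
In the primary model, if $\delta\ge1$, then there are an action $c$ and a walk $v_0,\dots,v_{\delta-1}$ in $G$ such that each $v_t$ plays $c$ at time $t+2$ but not at time $t$. Moreover, $v_t\ne v_{t+2}$ whenever both are defined.
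\end{MyLem}

\begin{proof}
The profile $a^{\delta-1}$ lies in no convergence cycle, so $a^{\delta+1}\ne a^{\delta-1}$. Choose a player $v_{\delta-1}$ at which they differ, and let $c$ be her action at time $\delta+1$. Suppose that $v_t$ has been chosen and that $t\ge1$. By $(*)$, more of her neighbors play $c$ at time $t+1$ than at time $t-1$. Some neighbor therefore plays $c$ at time $t+1$ but not at time $t-1$, and we take that neighbor as $v_{t-1}$. Finally, at time $t+2$ the player $v_t$ plays $c$ and the player $v_{t+2}$ does not, so they are distinct.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin} for cycle graphs]
Suppose that $\delta>n$. The walk of Lemma \ref{lem:walk} never turns back, so $v_0,\dots,v_{n-1}$ are all the players and $v_n=v_0$. For $0\le t<n$, the player $v_t$ plays $c$ at time $t+2$, although her neighbor $v_{t+1}$ does not play $c$ at time $t+1$. She thus responds with $c$ to a profile in which at most one of her neighbors plays $c$. By $(*)$, every player responds with $c$ whenever at least one of her neighbors plays $c$.

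Now $v_0=v_n$ plays $c$ at time $2$ but not at time $n$. By $(*)$, some neighbor $u$ of $v_0$ plays $c$ at time $1$. The action $c$ then advances one edge per step along the path of $n-1$ edges from $u$ to $v_0$. So $v_0$ plays $c$ at time $n$, a contradiction.
\end{proof}

\subsection{Linear Time over Trees}

\begin{proof}[Proof of Theorem \ref{thm:lin} for trees]
We may assume that $\delta\geq1$. In a tree, a walk that never turns back is a path. The $\delta$ players given by Lemma \ref{lem:walk} are therefore distinct, and $\delta\le n$.
\end{proof}

\section{Conclusion}

We derived the period-two theorem for finite, symmetric, simultaneously updated threshold networks from two facts about a cycle. Each player selects the profiles at which her input is largest, and reversing the cycle preserves the total input selected. For integer weights, the same facts bound the convergence time. It would be interesting to know which unweighted graphs, beyond trees and cycle graphs, admit a linear bound through Lemma \ref{lem:walk}.

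\end{document}
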